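# Optimal Basins of Attraction of Sparsely Coded Associative Memory with Ternary Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the basins of attraction of the extremely diluted Hebbian network with ternary patterns can be enlarged by changing only its dynamics. Cues are random. The size and then the connectivity diverge at fixed time, after which the pattern activity $a$ tends to zero. Let the loading be $\alpha=\kappa/(a|\ln a|)$ with $0<\kappa<1/2$, and let the cue have overlap $m>0$, activity-overlap $n$ and activity $q$, with $m,n$ fixed. Self-control recalls the cue when $am^2/q>2\kappa$, and to leading order no memoryless neuron does better. For arbitrary local dynamics, with signals travelling forward along the synapses, the exact conditions are, boundary cases apart,
$$n>2\kappa,\qquad \alpha q<\min_{\rho>0}\frac{n^2\sinh\rho+m^2\cosh\rho}{\rho}.$$
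Ternary neurons with memory attain them. For a cue containing the whole pattern, the tolerated activity grows by the factor $2e|\ln a|$. Where the second condition holds, the first is a condition on the mutual information of the cue. We extend the boundary to polynomial loadings. We also show that a simple hysteretic threshold reaches the optimal order of tolerance, and does so in the least possible time up to an additive constant.

## 1. Introduction

An associative memory has to supply what is missing from a cue and to remove what does not belong there. With sparse coding the second task is delicate, because a few wrongly active neurons can outnumber the correct ones. This is why the activity has to be controlled during recall (Amari, 1989). Dominguez and Bollé (1998) achieved this with a threshold proportional to the square root of the current activity. Bollé, Dominguez and Amari (2000), hereafter BDA, developed this self-control for ternary neurons. It was later carried to fully connected, layered and noisy networks (Bollé and Dominguez, 2000; Bollé and Massolo, 2000; Bollé and Heylen, 2007).

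BDA argue that recall should be judged by mutual information. Their Section 4.2 compares erasing a pattern with adding an equal number of spurious active neurons. The first error destroys all the information and the second almost none. Their dynamics, however, does not share this judgement. As we shall see, it is harmed as much by the added neurons as by the loss of half the pattern. We therefore ask how much spurious activity the same couplings can tolerate, and whether the information in a cue decides its fate under the best dynamics.

We answer both questions in the sparse limit, for random cues and mean-field time scales. At the loading scale $1/(a|\ln a|)$, memoryless neurons tolerate $O(1)$ spurious neurons per correct one (Theorem 1). The optimum over all local dynamics is of order $|\ln a|$, and we find its constant (Theorem 2). Below that limit, information is indeed the criterion. The deciding parameter is then the activity-overlap, which does not feed back into the equations of BDA. The optimal order is already reached by neurons that remember only whether they are on (Theorem 3).

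Several ingredients have precedents.

- History-dependent Bayesian recall was studied by Meilijson and Ruppin (1993), and hysteretic neurons by Yanai and Sawada (1990). Dominguez and Korutcheva (2000) made the activity-overlap dynamical by adding biquadratic couplings.
- Removing spurious neurons resembles finding a hidden clique. The constant $e$ is the message-passing threshold of Deshpande and Montanari (2015) and Hajek, Wu and Xu (2018a). Repeated pruning is due to Feige and Ron (2010) and Dekel, Gurel-Gurevich and Peres (2014). Iterated-logarithmic convergence appears in Hajek, Wu and Xu (2018b).
- The optimality of a scalar Bayesian recursion is known for first-order methods with independent noise entries (Celentano, Montanari and Wu, 2020; Montanari and Wu, 2022). Montanari (2015) studied the large-degree limit on sparse graphs.
- The function $r(\gamma)$ below is a rescaling of the Ingster–Donoho–Jin boundary (see Donoho and Jin, 2009).

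Hebbian weights are dependent and lattice-valued, and we allow them to be processed individually and nonlinearly, so the known optimality theorems do not apply directly. A decoupling argument overcomes this. To our knowledge the optimal basin of this network, its dependence on $(m,n,q)$ and its information form are new.

Section 2 defines the network and the classes of dynamics. Section 3 evaluates the information in a cue and in a local field. Section 4 derives the evolution equations, the bound on local dynamics and the optimal basin. Section 5 treats hysteresis, and Section 6 concludes.

## 2. The model

There are $N$ neurons and $p=\lfloor\alpha C\rfloor$ patterns. The entries $\xi_i^\mu$ are independent, equal to $\pm1$ with probability $a/2$ each and to $0$ otherwise. We assume $a\le1/6$. With independent Bernoulli variables $c_{ij}$ of mean $C/N$, the couplings and local fields are
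$$J_{ij}=\frac{c_{ij}}{Ca}\sum_{\mu}\xi_i^\mu\xi_j^\mu,\qquad h_{i,t}=\sum_{j\ne i}J_{ij}\sigma_{j,t}.$$

The pattern to be recalled is $\xi=\xi^1$, and the cue is the initial state. The pairs $(\xi_i,\sigma_{i,0})$ are i.i.d. and independent of the wiring and the other patterns. As in BDA, their law is
$$\Pr(\sigma_0=\pm\xi\mid\xi\neq0)=\frac{n\pm m}{2},\qquad \Pr(\sigma_0=\pm1\mid\xi=0)=\frac{q-an}{2(1-a)}.$$
We assume $0<m\le n\le1$ and $an\le q\le1/2$. Thus $n$ is the fraction of the pattern's active neurons that the cue switches on, and $q$ is the activity of the cue.

We distinguish three nested classes of dynamics, with states in $[-1,1]$.

1. **Memoryless neurons:** $\sigma_{i,t+1}=F_t(h_{i,t})$.
2. **Neurons with memory:** $\sigma_{i,t+1}=F_t(\sigma_{i,0},h_{i,0},\dots,h_{i,t})$.
3. **Local dynamics:** $\sigma_{i,t}$ is any function, possibly depending on $C$, of the wiring, weights and cue values on the directed paths of length at most $t$ that end at $i$.

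In the first two classes $F_t$ does not depend on $C$ and is almost surely continuous at its limiting arguments. The third class includes local thresholds, nonlinear dendrites and vector-valued messages. All rules may depend on $a,\alpha,m,n,q$ and on macroscopic activities. As in BDA, these activities enter through their non-random limiting values.

For each fixed $t$ we let $N\to\infty$ and then $C\to\infty$. The resulting site averages are denoted by brackets, and
$$m_t=\frac{\langle\xi\sigma_t\rangle}{a},\quad q_t=\langle\sigma_t^2\rangle,\quad d_t=\langle(\xi-\sigma_t)^2\rangle,\quad x_t=\frac{am_t^2}{q_t},$$
with $x_t=0$ if $q_t=0$. If the limit in $C$ does not exist, $x_t$ denotes the upper limit and $d_t$ the lower limit. Completing a square gives
$$d_t/a\ge1-x_t. \tag{1}$$

Put $L=\ln(1/a)$. The *self-control* dynamics is
$$\sigma_{i,t+1}=\operatorname{sign}(h_{i,t})\,\mathbf 1\{|h_{i,t}|>\sqrt{2L\alpha q_t}\}. \tag{2}$$

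Finally we let $a\to0$, with the parameters and the dynamics depending on $a$. The cue is *recalled* if there are finite times $T(a)$ with $\sup_{t\ge T(a)}d_t=o(a)$. For the loading we assume throughout that
$$\frac{\ln\alpha}{L}\to\gamma\in(0,1],\qquad \limsup\,\alpha aL<\frac12. \tag{3}$$
We speak of *full loading* when $\alpha=\kappa/(aL)$ with fixed $\kappa\in(0,1/2)$. Then $\gamma=1$.

Two functions will describe the basins:
$$r(\gamma)=\begin{cases}\gamma,&\gamma\le2/3,\\ 2\left(\sqrt{2-\gamma}-\sqrt{1-\gamma}\right)^2,&\gamma\ge2/3,\end{cases}\qquad s_*(\eta)=\min_{\rho>0}\frac{G_\eta(\rho)}{\rho},$$
where $G_\eta(\rho)=\sinh\rho+\eta^2\cosh\rho$. Note that $r(\gamma)\le r(1)=2$, and that $s_*$ increases from $s_*(0^+)=1$ to $s_*(1)=e$. We write $Q$ for the standard Gaussian tail, so that $2Q(y)\le e^{-y^2/2}$ for $y\ge0$.

## 3. Information in the cue and in the field

The entropy of a pattern entry is $S=(1+o(1))aL$. Perfect recall therefore has information content $\alpha S$ per synapse. Let $I_0=I(\sigma_0;\xi)$.

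**Lemma 1.** *If $q\le n$, then $I_0=an\,[\ln(n/q)+O(1)]$.*

*Proof.* The mutual information is the average over $\xi$ of the relative entropy of $\Pr(\sigma_0\mid\xi)$ with respect to $\Pr(\sigma_0)$. For $\xi\ne0$ this relative entropy is
$$\sum_\pm\frac{n\pm m}{2}\ln\frac{n\pm m}{q}+(1-n)\ln\frac{1-n}{1-q}=n\ln\frac nq+O(n).$$
For $\xi=0$ the firing probability differs from $q$ by at most $2an$. The $\chi^2$ bound then gives a relative entropy of at most $8a^2n^2/q\le8an$. ∎

Next suppose that a neuron knows its cue value and a field $Y=\sqrt\rho\,\xi+z$, where $z$ is an independent standard Gaussian. We call $\rho$ the signal-to-noise ratio and set
$$\Psi(\rho)=\frac1a\,\mathbb E\big[\mathbb E(\xi\mid\sigma_0,Y)^2\big].$$
By Cauchy–Schwarz, $\Psi(\rho)$ is the maximum of $(\mathbb E\,\xi g)^2/(a\,\mathbb Eg^2)$ over functions $g(\sigma_0,Y)$. It is continuous. It is nondecreasing, since noise can always be added to $Y$.

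Put $\Lambda_\pm=e^{\pm\sqrt\rho z-\rho/2}$. Bayes' formula gives $\Psi=\Psi_{\rm on}+\Psi_{\rm off}$, the contributions of $\sigma_0\ne0$ and $\sigma_0=0$. Each has the form
$$\frac1a\,\mathbb E\,\frac{\Delta^2}{w_0+\Sigma},\qquad \Delta=w_+\Lambda_+-w_-\Lambda_-,\quad \Sigma=w_+\Lambda_++w_-\Lambda_-. \tag{4}$$
For $\Psi_{\rm on}$ the weights are $w_\pm=a(n\pm m)/2$ and $w_0=q-an$. For $\Psi_{\rm off}$ they are $w_\pm=a(1-n)/2$ and $w_0=1-q-a(1-n)\ge1/3$.

**Lemma 2.** *With $G=G_{m/n}(\rho)$ and any $\delta\in(0,1]$,*
$$\Psi_{\rm on}\le\min\Big\{n,\ \frac{an^2G}{q-an}\Big\},\qquad \Psi_{\rm off}\le(3a)^\delta e^{\delta(1+\delta)\rho/2}, \tag{5}$$
$$\frac{\Psi}{\alpha a}\ge\frac{G}{\alpha q/n^2+(\alpha a/n)\,e^{3\rho}/G},\qquad \frac{\Psi}{\alpha a}\ge\frac{(1-e^{-\rho/8})^2}{\alpha a/n+(\alpha q/n^2)\,e^{-\rho/8}}. \tag{6}$$
*Moreover, for fixed $R<r(\gamma)$,*
$$\sup_{\rho\le RL}\Psi_{\rm off}(\rho)=o(\alpha a). \tag{7}$$
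*The bounds on $\Psi_{\rm off}$ also hold for the empty cue $n=q=0$.*

*Proof.* We use $\mathbb E\Lambda_\pm^k=e^{k(k-1)\rho/2}$ and $\mathbb E\Lambda_+\Lambda_-=e^{-\rho}$.

For $\Psi_{\rm on}$ these give $\mathbb E\Sigma=an$ and $\mathbb E\Delta^2=a^2n^2G$. The integrand in (4) is at most $\Sigma$ and at most $\Delta^2/w_0$, which proves the first bound in (5). For $\Psi_{\rm off}$, the inequality $w_0+\Sigma\ge w_0^\delta\Sigma^{1-\delta}$ bounds the integrand by $\Sigma^{1+\delta}/w_0^\delta$. Minkowski's inequality gives the second bound.

For the first bound in (6), apply Cauchy–Schwarz to $\Psi_{\rm on}$:
$$\mathbb E\frac{\Delta^2}{w_0+\Sigma}\ge\frac{(\mathbb E\Delta^2)^2}{q\,\mathbb E\Delta^2+\mathbb E\Sigma^3},\qquad \mathbb E\Sigma^3\le(an)^3e^{3\rho}.$$
For the second, take $g=\operatorname{sign}(Y)\mathbf 1\{\sigma_0\ne0,\ |Y|>\sqrt\rho/2\}$. Then $\mathbb E\xi g\ge an(1-e^{-\rho/8})$ and $\mathbb Eg^2\le an+qe^{-\rho/8}$.

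Finally, for $\rho\le RL$, (5) gives
$$\Psi_{\rm off}/(\alpha a)\le a^{\delta+\gamma-1-\delta(1+\delta)R/2+o(1)}.$$
This tends to zero if $R<2(\delta+\gamma-1)/[\delta(1+\delta)]$. For $\gamma\le2/3$ take $\delta=1$. For $2/3<\gamma<1$ take $\delta=\sqrt{1-\gamma}/(\sqrt{2-\gamma}-\sqrt{1-\gamma})<1$. In both cases the right-hand side equals $r(\gamma)$. For $\gamma=1$ it tends to $2$ as $\delta\to0$. ∎

## 4. Optimal dynamics

### 4.1 General equations

In this subsection $a$, $\alpha$ and the cue are fixed. As $N\to\infty$, the input neighbourhoods of any fixed depth of two given neurons become independent Galton–Watson trees with Poisson($C$) offspring. Site averages thus converge in probability to expectations at the root $o$ of such a tree (cf. Derrida, Gardner and Zippelius, 1987). Let $D_v$ be the number of indices $\mu\ge2$ with $\xi_v^\mu\ne0$.

We first need the usual signal-to-noise equations, including the correlations in time.

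**Proposition 1.** *For neurons with memory, the limiting fields are*
$$h_t=m_t\xi+Z_t,\qquad \langle Z_tZ_{t'}\rangle=\alpha\langle\sigma_t\sigma_{t'}\rangle, \tag{8}$$
*where $(Z_t)$ is a centred Gaussian process independent of $(\xi,\sigma_0)$. In particular, $h_t$ has signal-to-noise ratio $\rho_t=m_t^2/(\alpha q_t)=x_t/(\alpha a)$.*

*Proof.* Suppose that the law of $(\xi,\sigma_0,\dots,\sigma_t)$ converges as $C\to\infty$, as it does for $t=0$. Condition on the patterns and the cue at the root. The vector $(h_{o,0},\dots,h_{o,t})$ is then a Poisson sum of i.i.d. terms
$$(Ca)^{-1}\Big(\sum_\mu\xi_o^\mu\xi_j^\mu\Big)\boldsymbol\sigma_j,\qquad \boldsymbol\sigma_j=(\sigma_{j,0},\dots,\sigma_{j,t}).$$

Reversing the sign of one pattern $\mu\ge2$ throughout the subtree of $j$ leaves $\boldsymbol\sigma_j$ unchanged. Hence the sum has mean $\xi_o\mathbb E[\xi_j\boldsymbol\sigma_j]/a$ and covariance
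$$\frac1{Ca^2}\sum_\mu(\xi_o^\mu)^2\,\mathbb E\big[(\xi_j^\mu)^2\boldsymbol\sigma_j\boldsymbol\sigma_j^{\sf T}\big].$$
The term $\mu=1$ is $O(1/C)$. By exchangeability, each of the other expectations equals
$$\mathbb E\Big[\frac{D_j}{p-1}\boldsymbol\sigma_j\boldsymbol\sigma_j^{\sf T}\Big]=a\,\mathbb E[\boldsymbol\sigma_j\boldsymbol\sigma_j^{\sf T}]+o(1).$$
Also $D_o/(Ca)\to\alpha$ in probability. The fourth moments of the terms add up to $O(C\cdot p^2/C^4)\to0$, so the central limit theorem gives (8) up to time $t$. Continuity of the $F_t$ then gives convergence of $(\xi,\sigma_0,\dots,\sigma_{t+1})$. ∎

A general local dynamics need not have Gaussian fields. It could also try to exploit the parity of the integer weights, or their dependence through shared neurons. The next result shows that this gains nothing.

**Proposition 2.** *Let $X_0=\Psi(0)$ and $X_{t+1}=\Psi(X_t/(\alpha a))$. Every local dynamics satisfies $x_t\le X_t$ for all $t$.*

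*Proof.* By Cauchy–Schwarz it suffices to bound the second moment of the posterior mean of $\xi_o$, given all weights and cue values in the tree of depth $t$. The edge from a child $j$ to its parent $i$ carries
$$CaJ_{ij}=\xi_i\xi_j+W_{ij},\qquad W_{ij}=\sum_{\mu\ge2}\xi_i^\mu\xi_j^\mu.$$

*Step 1: reduction to independent noise.* Let $B_k$ be the law of a sum of $k$ fair signs. Put
$$V=(p-1)a^2,\qquad U=\lfloor V-V^{2/3}\rfloor,\qquad P=\tfrac12(B_U+B_{U+1}).$$

Condition on all the $D_v$. Each vector $(\xi_v^\mu)_{\mu\ge2}$ is then uniform among ternary vectors with $D_v$ nonzero entries, and this law is invariant under signed permutations. Expose the vectors from the root outwards. Given everything exposed before $j$, the law of $W_{ij}$ depends only on $(D_i,D_j)$. The $W_{ij}$ are therefore conditionally independent. Each is a sum of $H$ fair signs, where $H$ is the size of the intersection of the two supports.

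Suppose $D_i\le(p-1)/2$, and pair each index in the support of $i$ with its own index outside that support. Call a pair *split* if exactly one of its members is in the support of $j$. Exchanging the members of the first split pair preserves the law of that support and changes $H$ by one. Thus, when a split pair exists, $H$ is the sum of a count $H'\ge H-1$ and an independent fair bit.

Call the edge *good* if $D_i\le(p-1)/2$, a split pair exists and $H'\ge U$. On a good edge we can write $W_{ij}=W'_{ij}+W''_{ij}$. Here $W'_{ij}$ collects $U$ signs and the sign controlled by the fair bit, so it has law $P$. The term $W''_{ij}$ collects the other $H'-U$ signs. On the other edges, draw $W'_{ij}$ from $P$ independently and put $W''_{ij}=0$. The law of $W'_{ij}$ does not depend on anything we conditioned on. Hence the $W'_{ij}$ are i.i.d. and independent of the $W''_{ij}$.

Unconditionally, $D_i$ is binomial $(p-1,a)$, $H$ is binomial $(p-1,a^2)$, and the pairs are split independently with probability $2a(1-a)$. By Chernoff's bound, an edge fails to be good with probability $O(e^{-cC^{1/3}})$ for some $c>0$. The expected number of edges is $O(C^t)$, so all edges are good with probability tending to one.

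On this event the weights are functions of
$$K_{ij}=\xi_i\xi_j+W'_{ij}$$
and of the $W''_{ij}$, which carry no information about $\xi$. Since $\xi$ is bounded, the exceptional event changes the optimal mean square error by $o(1)$. It remains to treat the tree with observations $K_{ij}$. Let $aX_t^C$ be the second moment of the root's posterior mean in that tree at depth $t$.

*Step 2: $X_t^C\to X_t$.* For $t=0$ this is the definition of $\Psi(0)$. Assume it for $t$. For a child $j$ of the root, let $\pi_j$ be the posterior law of $\xi_j$ given its own subtree of depth $t$. Let $\hat\xi_j$ be the mean of $\pi_j$, and write $K_j=K_{oj}$.

We work under the hypothesis $\xi_o=0$. Then $K_j$ has law $P$ and is independent of $\pi_j$. For $u=\pm1$, the likelihood ratio of the children's data for $\xi_o=u$ is
$$\Lambda_u^C=\prod_j(1+A_j^u),\qquad 1+A_j^u=\sum_{b=0,\pm1}\pi_j(b)\frac{P(K_j-ub)}{P(K_j)}.$$

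Conditioning on the last sign gives $B_k(w-b)=B_{k+1}(w)\,[1+bw/(k+1)]$ for $b=\pm1$. Hence, on the support of $P$,
$$\frac{P(w-b)}{P(w)}=\begin{cases}1+\dfrac{bw}{U+1},&w\equiv U+1\pmod2,\\[2mm] \Big(1-\dfrac{bw-1}{U+1}\Big)^{-1},&w\equiv U\pmod2.\end{cases}$$
This ratio is always $O(U)$. For $|w|\le U^{2/3}$ it equals $1+bw/U+O(1/U+w^2/U^2)$. The remaining values of $w$ have probability $O(e^{-cU^{1/3}})$. Therefore
$$A_j^u=u\,\hat\xi_jK_j/U+\varepsilon_j^u,\qquad \mathbb E(\varepsilon_j^u)^2=O(U^{-2}).$$
Moreover $\mathbb E\varepsilon_j^u=\mathbb EA_j^u=O(2^{-U})$, because a shift by one moves only $O(2^{-U})$ of the mass of $P$ off its support.

Since $U\sim\alpha a^2C$, both $\sum_j\varepsilon_j^u$ and $\sum_j(\varepsilon_j^u)^2$ tend to zero in probability. The centred Poisson sum $\sum_j\hat\xi_jK_j/U$ has variance
$$C\,aX_t^C\,\frac{U+1/2}{U^2}\to\rho:=\frac{X_t}{\alpha a},$$
and the fourth moments of its terms add up to $O(1/C)$. It follows that
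$$\sum_jA_j^u\Rightarrow u\sqrt\rho\,z,\qquad \sum_j(A_j^u)^2\to\rho,\qquad \max_j|A_j^u|\to0,$$
jointly for $u=\pm1$. Expanding the logarithm gives $(\Lambda_+^C,\Lambda_-^C)\Rightarrow(\Lambda_+,\Lambda_-)$.

Now $\mathbb E\Lambda_\pm^C\le1=\mathbb E\Lambda_\pm$, so the means converge by Fatou's lemma. Thus the $\Lambda_\pm^C$ are uniformly integrable, and the singular parts of the laws for $\xi_o=\pm1$ have vanishing mass. Up to that mass, $X_{t+1}^C$ is given by Bayes' formula (4) with $\Lambda_\pm^C$ in place of $\Lambda_\pm$, summed over the cue values of the root. The integrands are continuous and bounded by $\Lambda_+^C+\Lambda_-^C$. Hence $X_{t+1}^C\to\Psi(\rho)=X_{t+1}$. ∎

### 4.2 Sparsely coded models

We now let $a\to0$ under (3). We begin with the field strength that plain thresholds need in order to finish the recall.

**Lemma 3.** *Fix $\varepsilon>0$.*

*(a) If $m_t>0$ and $\rho_t\ge(2+\varepsilon)L$, then self-control from time $t$ onwards gives $\sup_{t'>t}d_{t'}=o(a)$.*

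*(b) If the neurons hold a field $Y=\sqrt\rho\,\xi+z$ with $\rho\ge(r(\gamma)+\varepsilon)L$, then one threshold step on $Y$, followed by self-control, recalls the pattern.*

*Proof.* (a) By (8), a neuron with $\xi\ne0$ errs with probability $Q(\sqrt{\rho_t}-\sqrt{2L})=o(1)$. A neuron with $\xi=0$ errs with probability $2Q(\sqrt{2L})\le a/\sqrt{\pi L}$. Hence $d_{t+1}=o(a)$ and $\rho_{t+1}=(1-o(1))/(\alpha a)$, uniformly in $\rho_t\ge(2+\varepsilon)L$. By (3), $\rho_{t+1}\ge(2+\varepsilon_0)L$ for a fixed $\varepsilon_0>0$. The argument can therefore be repeated indefinitely with the same error bounds.

(b) For $\gamma=1$, use the threshold $\sqrt{2L}$ and argue as in (a). For $\gamma<1$, use the threshold $\sqrt{2\beta L}$ with $\beta=\min(2\gamma,2-\gamma)$. Direct substitution gives
$$\big(\sqrt\beta-\sqrt{r(\gamma)/2}\big)^2=\frac{\beta-\gamma}{2}\in(0,1-\gamma].$$
A neuron with $\xi\ne0$ therefore fires correctly with probability
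$$f=Q(\sqrt{2\beta L}-\sqrt\rho)\ge a^{(\beta-\gamma)/2-\varepsilon'}$$
for some fixed $\varepsilon'>0$. It fires with the wrong sign with probability at most $fe^{-2\sqrt{2\beta L\rho}}\le f/2$. The new overlap is at least $f/2$, and the new activity is at most $2af+a^\beta$. The new signal-to-noise ratio is thus at least
$$\min\Big\{\frac f{16\alpha a},\ \frac{f^2}{8\alpha a^\beta}\Big\}\ge a^{-\varepsilon'+o(1)}\gg L,$$
and (a) applies. ∎

This settles what can be done without memory.

**Theorem 1.** *Assume (3) and $m^2/(\alpha qL)\to\nu_0\in[0,\infty]$. If $\nu_0>r(\gamma)$, memoryless ternary neurons recall the cue. For $\gamma=1$, self-control itself does so. If $\nu_0<r(\gamma)$, every memoryless dynamics has $\sup_{t\ge1}x_t=o(\alpha a)$ and fails.*

*Proof.* The positive statements are Lemma 3. For the converse, fix $R\in(\nu_0,r(\gamma))$. By (8), $x_{t+1}$ is at most the value of $\Psi(\rho_t)$ for the empty cue. By (7), $\rho_t\le RL$ implies $\rho_{t+1}=o(1)$, uniformly in $t$. Induction and (1) finish the proof. ∎

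At full loading the criterion is $am^2/q>2\kappa$. The cue $(m,n,q)=(1,1,2a)$ considered by BDA has $I_0/S\to1$ by Lemma 1. Nevertheless it defeats every memoryless dynamics when $\kappa>1/4$, exactly as does the half-erased cue $(\frac12,\frac12,\frac a2)$.

To describe the optimal basin, we assume that the cue satisfies
$$\frac mn\to\eta\in(0,1],\qquad \frac n{\alpha aL}\to\nu\in(0,\infty],\qquad \frac{\alpha q}{n^2}\to s\in[0,\infty]. \tag{9}$$
In particular $\alpha a/n\to0$.

**Theorem 2.** *Assume (3) and (9).*

*(a) If $\nu>r(\gamma)$ and $s<s_*(\eta)$, ternary neurons with memory recall the cue. After finitely many steps their dynamics is the self-control (2).*

*(b) If $s>s_*(\eta)$, every local dynamics has $\sup_tx_t=O(\alpha a)$.*

*(c) If $\nu<r(\gamma)$, every local dynamics has $\sup_tx_t\le(1+o(1))n$, and $\limsup n<1$.*

*In cases (b) and (c) no local dynamics recalls the cue.*

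*Proof.* We start with the converses. Since $\Psi$ is nondecreasing, Proposition 2 gives the implication
$$\Psi(\bar\rho)\le\alpha a\bar\rho\quad\Longrightarrow\quad \sup_tx_t\le\Psi(\bar\rho). \tag{10}$$

(b) Choose a constant $\bar\rho$ with $G_\eta(\bar\rho)<s\bar\rho$. By (5) and (7),
$$\frac{\Psi(\bar\rho)}{\alpha a}\le\frac{G_{m/n}(\bar\rho)}{\alpha q/n^2-\alpha a/n}+o(1)\to\frac{G_\eta(\bar\rho)}s<\bar\rho,$$
so (10) applies.

(c) Choose $R\in(\nu,r(\gamma))$ and $\bar\rho=RL$. By (5) and (7), $\Psi(\bar\rho)\le n+o(\alpha a)\le\alpha a\bar\rho$, so (10) applies again. Also $n=(\nu+o(1))\alpha aL$ with $\nu<2$, so (3) gives $\limsup n<1$. In both cases (1) excludes recall.

(a) Choose $R\in(r(\gamma),\nu)$. We claim that for small $a$,
$$\Psi(\rho)>\alpha a\rho\qquad\text{for all }\rho\in[0,RL]. \tag{11}$$
Fix $\zeta\in(R/\nu,1)$. Choose a constant $R_0$ so large that
$$\zeta+(s+1)\rho e^{-\rho/8}<(1-e^{-\rho/8})^2\qquad\text{for }\rho\ge R_0.$$
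On $[R_0,RL]$ we have $\rho\,\alpha a/n\le\zeta$ for small $a$, and the second bound in (6) gives (11). On $[0,R_0]$, the function $G_\eta(\rho)-s\rho$ has a positive minimum because $s<s_*(\eta)$. The denominator of the first bound in (6) tends to $s$ uniformly there. This proves (11) on $[0,R_0]$ too.

Now fix such an $a$. By continuity, $\Psi(\rho)/(\alpha a)-\rho\ge2\omega$ on $[0,RL]$ for some $\omega>0$. The dynamics proceeds in rounds of $M$ steps. At the start of a round each neuron holds $\sigma_0$ and a normalized field $Y$ with ratio $\rho$. Initially $Y=h_0/\sqrt{\alpha q}$.

The neuron computes the integer $g$ nearest to $M\,\mathbb E(\xi\mid\sigma_0,Y)$. It emits $\operatorname{sign}g$ for $|g|$ steps and $0$ for the rest of the round. Meanwhile it adds up the $M$ fields that it receives. These rules are ternary. They are almost surely continuous, since the posterior mean is a constant or a continuous, strictly increasing function of $Y$.

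By (8), the accumulated field is $\xi\langle\xi g\rangle/a$ plus a Gaussian of variance $\alpha\langle g^2\rangle$ independent of $(\xi,\sigma_0)$. After normalization it becomes the new $Y$, with ratio
$$\rho'=\frac{\langle\xi g\rangle^2}{\alpha a^2\langle g^2\rangle}.$$
Now $g/M$ is within $1/M$ of the posterior mean, and $\Psi(\rho)\ge\Psi(0)>0$. Hence $\rho'\to\Psi(\rho)/(\alpha a)$ as $M\to\infty$, uniformly in $\rho$. For large $M$, each round therefore raises $\rho$ by at least $\omega$ until it exceeds $RL$. Lemma 3(b) completes the recall. ∎

The construction is tuned to $m$ and $n$, but in the limit considered both can be read off the activity. Thresholding $h_0$ gives an activity that is strictly increasing in $m$. Keeping only those firing neurons that have $\sigma_0\ne0$ then gives an activity that determines $n$.

At full loading, with $m$ and $n$ fixed, Theorem 2 gives the two conditions in the abstract. For $m=n=1$ the largest tolerated activity is
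$$\frac qa\simeq\frac1{2\kappa}\ \ \text{without memory},\qquad \frac qa\simeq\frac{eL}{\kappa}\ \ \text{at the optimum}.$$
The gain is also visible at $q=a$, the initial activity used by BDA. There the requirement $m>\sqrt{2\kappa}$ is replaced by $n>2\kappa$, with any fixed $m>0$.

The first condition of Theorem 2 can be stated in terms of information alone.

**Corollary.** *Assume (3), (9) and $s<s_*(\eta)$. Then $I_0/(\alpha S^2)\to\nu$. Apart from the case of asymptotic equality, some local dynamics recalls the cue if and only if*
$$\frac{I_0}{S}>r(\gamma)\,\alpha S.$$

*Proof.* Since $s<\infty$, we have $q/n=O(n/\alpha)\to0$. Hence $\ln(\alpha/n)-O(1)\le\ln(n/q)\le L$. If $\nu<\infty$, then $\ln(\alpha/n)\sim L$, and Lemma 1 gives $I_0\sim anL$. If $\nu=\infty$, Lemma 1 gives $I_0\ge(\gamma-o(1))anL$. In both cases $I_0/(\alpha S^2)\to\nu$, and Theorem 2 applies. ∎

At full loading, then, the fraction of the pattern's information held by the cue must exceed twice the information content per synapse. The restriction on $s$ cannot be dropped. At full loading the cue with $m=n=1$ and $q=3/\alpha$ has $I_0/S\to1$, yet no local dynamics recalls it.

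## 5. Self-control with hysteresis

The neurons of Theorem 2 need internal variables and may take many steps. We now show that the optimal order of tolerance needs neither.

Let $\log^*L$ be the number of times that $\ln$ must be applied to $L$ to obtain a number at most $1$, and put $\tau=\log^*L+1$. For $t<\tau$ use
$$\sigma_{i,t+1}=\operatorname{sign}(h_{i,t})\,\mathbf 1\{\sigma_{i,t}\ne0,\ |h_{i,t}|>(\alpha q_t)^{1/4}\}, \tag{12}$$
and for $t\ge\tau$ use (2). The new threshold depends only on the loading and the current activity. The rule needs no knowledge of $m$ or $n$.

**Theorem 3.** *Consider full loading, and fix $0<m\le n\le1$ with $n>2\kappa$.*

*(a) There is $\delta=\delta(m,n,\kappa)>0$ such that this rule recalls the cue whenever $q\le\delta/\alpha$, with $T(a)=\log^*L+2$.*

*(b) If $\liminf\alpha q>0$, every local dynamics needs at least $\log^*L-O(1)$ steps to reach $x_t\ge1/2$.*

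*Proof.* (a) Put $u_t=(\alpha q_t)^{-1/2}$. The threshold in (12) is $\theta_t=u_t^{-1/2}$, and $\Pr(|Z_t|>\theta_t)\le e^{-u_t/2}$. No neuron is switched on before time $\tau$. Hence $u_t$ is nondecreasing, and $u_t\ge\delta^{-1/2}$.

A neuron with $\xi=0$ is on at time $t+1$ only if $\sigma_0\ne0$ and $|Z_t|>\theta_t$. By (8) these events are independent, so
$$q_{t+1}\le an+q\,e^{-u_t/2}. \tag{13}$$
Multiplying by $\alpha$ gives $u_{t+1}^{-2}\le\kappa/L+\delta e^{-u_t/2}$. For $\delta\le1/2$ it follows that $u_{t+1}\ge\min(\sqrt L,e^{u_t/4})$. Thus $u_t\ge\min(\sqrt L,v_t)$, where $v_0=\delta^{-1/2}$ and $v_{t+1}=e^{v_t/4}$.

If $v_0\ge8\ln8$, then $v_{t+1}/8\ge e^{v_t/8}$ for all $t$. This implies $v_{\tau-1}\ge L$ and $u_{\tau-1}\ge\sqrt L$. Since $q\le\delta aL/\kappa$, (13) gives
$$q_\tau\le a(n+o(1)).$$

Choose $\varepsilon\in(0,1/2)$ with $n(1-\varepsilon)^2>2\kappa$. Take $\delta$ so small that, in addition, $\sum_te^{-v_t/2}\le\varepsilon/2$ and $2\delta^{1/4}\le\min(m,n/2)$. For small $a$,
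$$\sum_{t<\tau}e^{-u_t/2}\le\varepsilon/2+\tau e^{-\sqrt L/2}\le\varepsilon.$$

Suppose that $m_k\ge2\delta^{1/4}$ for all $k\le t$, as holds for $t=0$. Then $m_k\ge2\theta_k$. A neuron with $\xi\ne0$ and $\sigma_0\ne0$ therefore has $\sigma_{t+1}=\xi$, unless $\xi Z_k\le-\theta_k$ for some $k\le t$. This exception has probability at most $\varepsilon/2$. Hence $m_{t+1}\ge n(1-\varepsilon)\ge2\delta^{1/4}$, and the induction continues up to time $\tau$. We obtain
$$\rho_\tau\ge\Big(\frac{n(1-\varepsilon)^2}{\kappa}-o(1)\Big)L.$$
The constant exceeds $2$, so Lemma 3(a) applies.

(b) Use (5) with exponent $\delta=1$, together with $G\le e^\rho$. This gives $\Psi(\rho)/(\alpha a)\le Ke^\rho$ for a constant $K$. Choose $B>0$ with $e^B\ge K+B$, and put $y_t=X_t/(\alpha a)+B$. Then $y_0\le K+B$ and $y_{t+1}\le e^{y_t}$. By Proposition 2, $x_t\ge1/2$ requires $y_t\ge L/(2\kappa)\ge L$. Hence $t\ge\log^*L-O(1)$. ∎

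By Theorems 2 and 3, at full loading and for fixed $m,n$, the hysteretic rule has the optimal boundary $n=2\kappa$ among all cues with $q=o(aL)$.

## 6. Concluding remarks

We have found the largest basin of attraction that local dynamics can give the sparse ternary Hebbian network for random cues, up to its boundary. At full loading, self-control is optimal to leading order among memoryless rules, but it tolerates a factor of order $|\ln a|$ less spurious activity than the couplings allow. A short transient with hysteresis recovers that order and ends in the same self-controlled dynamics. The view of BDA that spurious activity is a minor error, and that information is what counts, holds for the optimal dynamics up to the sharp limit $\alpha q=n^2s_*(m/n)$.

The results are asymptotic in $|\ln a|$, and we make no quantitative claim for moderate activities. The converses do not cover times that grow with $N$, signals sent backwards along synapses, or fixed finite connectivity. The best tolerance constant for neurons that remember only their present state remains open.
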